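\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{\theta_{\mathrm{PS}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mov}{\mathrm{Move}}
\newcommand{\Shift}{\mathrm{Shift}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Samples versus Distribution Shift in Performative Prediction}
\author{Claude}
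\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, a learner discovers how a population reacts to a model by deploying it, and every deployment makes the population adapt. Mendler-D\"unner, Perdomo, Zrnic and Hardt measured this burden by counting deployments. It is now known that the count can be made logarithmic at little cost in samples.

We show that the total amount of adaptation cannot be reduced so cheaply. Let $\rho\in[1/2,1)$ be the contraction factor of retraining, and let $\kappa=1/(1-\rho)$. Any algorithm that reduces its distance to the stable point from $R$ to $\delta\le R/100$, using $N$ samples and moving the deployed model a total distance $M$, must satisfy
\[
NM^2\gtrsim \frac{\sigma^2}{\gamma^2}\Big(\kappa\log\frac R\delta\Big)^3
\qquad\text{and}\qquad M\gtrsim R\sqrt{\log\kappa},
\]
where $\sigma$ is the gradient noise and $\gamma$ is the strong convexity. The same bounds govern the cumulative Wasserstein shift of the data. An anchored form of retraining attains both. This determines, up to universal constants, which combinations of samples, deployments and shift suffice in high dimension. Greedy and lazy deploy, in contrast, can be forced to move $\Omega(R\sqrt\kappa)$ under any schedule of step sizes and deployments.
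\end{abstract}

\section{Introduction}

When a bank changes its lending rule, applicants change their behavior to suit the new rule. This affects the bank, whose data no longer look like the data it trained on. It also affects the applicants, who bear the cost of adapting \cite{milli}. Performative prediction \cite{pzmh} models the first effect. Its basic goal is a \emph{stable} model, one that is optimal for the distribution it induces.

Mendler-D\"unner, Perdomo, Zrnic and Hardt \cite{mpzh} brought the second effect into the analysis of algorithms. They separated updating a model, which is invisible to the population, from deploying it. Their \emph{greedy deploy} method publishes every stochastic gradient step. Their \emph{lazy deploy} method publishes rarely and needs only slightly more samples, and they argue for it partly by the social cost of making users adapt. Drusvyatskiy and Xiao \cite{dx} then reduced the number of deployments to a logarithm while keeping the sample efficiency. Judged by the count, sparing the population is nearly free.

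A count, however, treats a small correction and a complete change of policy alike. What the population experiences is the distribution shift, accumulated over all deployments. In supervised learning this is easy to control: collect the data first, and deploy once. Under performativity the learner has to move the model in order to learn where to move it, and small moves produce responses that are hard to tell from noise. We ask how much shift is unavoidable, and how many samples it takes to get near that minimum.

\subsection{Our contributions}

We answer both questions under the assumptions of \cite{mpzh}. Deploying $\theta$ induces a distribution $\D(\theta)$ that is $\eps$-Lipschitz in $\theta$ in the Wasserstein metric. The loss is $\gamma$-strongly convex and $\beta$-jointly smooth, with gradient noise $\sigma$. The learner starts within distance $R$ of the stable point and must end within root mean square distance $\delta$. We write
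\begin{equation}\label{eq:params}
\rho=\frac{\eps\beta}{\gamma},\qquad \kappa=\frac1{1-\rho},\qquad \nu=\frac\sigma\gamma,\qquad K=\kappa\log\frac R\delta .
\end{equation}
Exact retraining reaches the target in $O(K)$ rounds. The \emph{movement} of an algorithm is the length of the path traced by its deployed models. The cumulative shift is at most $\eps$ times the movement, and on all our hard instances it is at least half of that.

Our main result is a lower bound for all adaptive, randomized algorithms.

\begin{theorem}[Lower bound, informal]
An algorithm that reaches stability with $N$ samples and movement $M$ has $NM^2=\Omega(\nu^2K^3)$. Even with unlimited samples, $M=\Omega(R\sqrt{\log\kappa})$. Both bounds hold however many models it deploys.
\end{theorem}

For a concrete case, take $\delta=R/100$ and $\nu=R$. The optimal sample size is then of order $\kappa^2$. An algorithm that uses this few samples must lead the population along a path $\Omega(\sqrt\kappa)$ times longer than the direct one. Bringing the path down to its minimal length multiplies the sample size by $\Omega(\kappa/\log\kappa)$.

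Our second result shows that there is no further obstacle.

\begin{theorem}[Anchored deploy, informal]
Given $N\gtrsim K+\nu^2\kappa^2/\delta^2$ samples, an anchored form of repeated empirical risk minimization reaches stability with $O(K)$ deployments and movement
$O\big(R\sqrt{\log\kappa}+\nu K^{3/2}/\sqrt N\big)$.
\end{theorem}

Corollary~\ref{cor:region} combines the two into a description of all achievable budgets. Greedy and lazy deploy are far from its boundary, since their movement can be of order $R\sqrt\kappa$ on a planar example, even without noise. At the threshold $\eps=\gamma/\beta$, the tradeoff changes the exponent of the sample complexity. Reaching a retraining residual of $\delta$ with polylogarithmic movement takes $\widetilde\Theta(\delta^{-3})$ samples, although $\widetilde O(\delta^{-2})$ suffice on the hard instances when movement is free.

\subsection{Related work}

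The framework and the contraction property of retraining are due to Perdomo et al.~\cite{pzmh}. The closest results to ours are the upper bounds on samples and deployments in \cite{mpzh,dx}. Khorsandi et al.~\cite{khorsandi} use a chain construction to prove a lower bound of order $(\rho/2)^k$ on the error after $k$ deployments, for methods that retrain on affine combinations of past distributions. Farina and Perdomo \cite{fp} nearly determine the number of deployments needed to find a stable mixture to high accuracy in dimension $d$, with no sensitivity assumption, and ask whether samples and deployments trade off in that setting. Cutler et al.~\cite{cdd} establish the asymptotically optimal statistical error. None of these results concerns movement.

For contractions with an unbiased noisy oracle, Shehu \cite{shehu} proves a sample lower bound of order $\nu^2\kappa^2/\delta^2$ and attains it, up to an additive $O(K)$, with growing batches. The separate bounds on samples and on deployments in Corollary~\ref{cor:region} are thus of a known kind, and we prove them only for completeness. To our knowledge the bounds that involve movement are new, also for noisy fixed-point problems.

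Gupta et al.~\cite{gbr} study the path length of gradient descent. On quadratics it is at worst of order the square root of the logarithm of the condition number. That bound is about one algorithm on a static objective. Our noiseless lower bound combines their geometrically spaced rates with the random-sign argument familiar from convex body chasing \cite{fl}, and adds gates so that it applies to every algorithm. That information may have to be paid for by switching is known for bandits \cite{ddkp}, through a different mechanism.

Our stochastic lower bound starts from the chains of oracle complexity \cite{ny}, randomly rotated and flattened near zero as in \cite{ws}. It bounds overlaps by relative entropy as in \cite{rz}, and applies this recursively, in the spirit of \cite{ser}. The new step is to let samples and movement jointly limit the speed at which information travels along the chain. Our algorithm is a restarted Halpern iteration \cite{halpern,pr}. Weighted square-summability of the steps is known for a related accelerated iteration \cite{bn}, and comparison with the noiseless trajectory is also used in \cite{shehu}.

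\section{Preliminaries}

We first fix the model and the three costs. We then determine the movement needed when every deployment reveals its distribution exactly. Norms are Euclidean, $\log$ is the natural logarithm, and $c,C$ and the constants in $O(\cdot)$ are positive and universal.

\subsection{The framework and its costs}

Models lie in a closed convex set $\Theta\subseteq\R^d$. The distribution map is \emph{$\eps$-sensitive}, that is, $W_1(\D(\theta),\D(\theta'))\le\eps\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$. The retraining map is
\[
G(\theta)=\arg\min_{\varphi\in\Theta}\ \E_{z\sim\D(\theta)}\ell(z;\varphi),
\]
and $\ps$ is \emph{performatively stable} if $G(\ps)=\ps$. Gradients are taken in the model parameters, and expected losses are finite and may be differentiated under the expectation. We use the three assumptions of \cite{mpzh}, with $0<\gamma\le\beta$ and $L\ge\gamma$.
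\begin{itemize}
\item[(A1)] $\nabla\ell(z;\theta)$ is $\beta$-Lipschitz in $z$ and $\beta$-Lipschitz in $\theta$.
\item[(A2)] $\ell(z;\cdot)$ is $\gamma$-strongly convex for every $z$.
\item[(A3)] $\E_{z\sim\D(\theta)}\|\nabla\ell(z;\theta')\|^2\le\sigma^2+L^2\|\theta'-G(\theta)\|^2$ for all $\theta,\theta'\in\Theta$.
\end{itemize}

\begin{fact}[{\cite[Theorem 3.5]{pzmh}}]\label{fact}
Under (A1), (A2) and $\eps$-sensitivity, $G$ is $\rho$-Lipschitz. If $\rho<1$, there is exactly one stable point.
\end{fact}

An \emph{instance} consists of $\Theta,\ell,\D$ satisfying these assumptions, and an initially deployed model $\theta_1$ within distance $R$ of a stable point. An \emph{algorithm} knows $\Theta,\ell,\theta_1$ and the constants, but not $\D$. At each step it draws a fresh sample from the distribution of the currently deployed model, deploys a new model, or stops. Its choices may depend on everything it has seen and on a random seed. If it deploys $\theta_1,\theta_2,\dots$, its output $\hat\theta$ is the last of these, and
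\[
\Mov=\sum_k\|\theta_{k+1}-\theta_k\|,\qquad
\Shift=\sum_kW_1\big(\D(\theta_{k+1}),\D(\theta_k)\big)\le\eps\cdot\Mov .
\]
Computation between deployments is free.

\begin{definition}[Budget]
An algorithm is \emph{$\delta$-accurate} on an instance if $\E\|\hat\theta-\ps\|^2\le\delta^2$. It has \emph{budget $(N,T,M)$} there if, in expectation, it draws at most $N$ samples, deploys at most $T$ models and has movement at most $M$. A budget is \emph{achievable} if some algorithm is $\delta$-accurate with that budget on all instances, in all dimensions.
\end{definition}

Our $\delta^2$ plays the role of $\delta$ in \cite{mpzh}. All our lower bounds use the following generalization of the Gaussian example in that paper.

\begin{example}[Location instances]
Let $\Theta=\R^d$ and $\theta_1=0$. Let $g:\R^d\to\R^d$ have a fixed point of norm at most $R$ and satisfy
\begin{equation}\label{eq:bilip}
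\tfrac\rho2\|\theta-\theta'\|\le\|g(\theta)-g(\theta')\|\le\rho\|\theta-\theta'\| .
\end{equation}
Take $\ell(z;\theta)=\frac\gamma2\|\theta-\frac\beta\gamma z\|^2$, and define $z\sim\D(\theta)$ by
$\frac\beta\gamma z\sim\mathcal N\big(g(\theta),\frac{\nu^2}dI\big)$.
Then $\nabla\ell(z;\theta)=\gamma\theta-\beta z$, so (A1)--(A3) hold with $L=\gamma$, and $G=g$. The distributions are translates of each other, so $W_1(\D(\theta),\D(\theta'))=\frac\gamma\beta\|g(\theta)-g(\theta')\|$. Hence $\D$ is $\eps$-sensitive and $\Shift\ge\frac\eps2\Mov$. Every lower bound on $\Mov$ below is therefore also a lower bound on $2\,\Shift/\eps$.
\end{example}

\subsection{Population-level results}

A learner who knew $\ps$ would move at most $R$. One who has to find it must move further, even with exact information and arbitrarily many deployments.

\begin{proposition}\label{prop:poplower}
Let $\rho<1$, $\delta\le R/2$ and $1\le d\le\log_9(\kappa/4)$. Suppose an algorithm is $\delta$-accurate on all location instances in dimension $d$. Then $\E[\Mov]\ge R\sqrt d/8$ on one of them. This holds even if each deployment of $\theta$ reveals $\D(\theta)$.
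\end{proposition}

The matching method averages each model with its retrained version, and then pulls the result toward the starting point $x_0$. An \emph{epoch} of length $P$ deploys
\begin{equation}\label{eq:epoch}
x_j=\frac{2}{j+2}\,x_0+\frac{j}{j+2}\cdot\frac{x_{j-1}+G(x_{j-1})}{2},\qquad j=1,\dots,P .
\end{equation}

\begin{proposition}\label{prop:popupper}
Let $\rho\le1$, let $\ps$ be stable, and put $r=\|x_0-\ps\|$. The iterates \eqref{eq:epoch} satisfy the following.
\begin{itemize}
\item[(a)] $\|x_j-\ps\|\le r$. If $\rho<1$, then also $\|x_j-\ps\|\le4\kappa r/(j+2)$.
\item[(b)] $\sum_{j=1}^P(j+1)\|x_j-x_{j-1}\|^2\le4r^2$, and hence $\sum_{j=1}^P\|x_j-x_{j-1}\|\le2r\sqrt{\log(P+1)}$.
\end{itemize}
\end{proposition}

With $P=\lceil16\kappa\rceil$, an epoch divides the distance to $\ps$ by at least four. Repeating it converges to $\ps$ with total movement at most $3R\sqrt{\log(18\kappa)}$. The optimal movement at the population level is thus $\Theta(R\sqrt{\log(2\kappa)})$. Both propositions are proved in Appendix~\ref{app:pop}.

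\section{Stochastic optimization results}

We now let the learner see only samples. We give the lower bound first and the algorithm second.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $\frac12\le\rho<1$ and $0<\delta\le R/100$. Suppose an algorithm is $\delta$-accurate with budget $(N,T,M)$ on all location instances of dimension at most $CK^4(1+M/\delta)^2$. Then
\[
NM^2\ge c\,\nu^2K^3 .
\]
Moreover, $N\ge c\,\nu^2\kappa^2/\delta^2$ and $\min\{N,T\}\ge cK$.
\end{theorem}

The exponent three has a simple explanation. The stable point is spread over $\Theta(K)$ hidden orthonormal directions $v_1,v_2,\dots$, and the data move along $v_{i+1}$ only to the extent that the model has moved along $v_i$. A move of length $m$ creates a signal of size at most $m$, and learning the direction of that signal takes about $\nu^2/m^2$ samples. If the directions are learned one at a time, then $M\approx Km$ and $N\approx K\nu^2/m^2$, so $NM^2\approx\nu^2K^3$.

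An algorithm need not proceed one direction at a time. It can act on weak guesses, refine many directions with the same samples, and advance along all of them with a single move. The proof in Appendix~\ref{app:lower} covers all such strategies. It cuts the run into blocks of $n$ samples and movement at most $m$, where $nm^2\le\nu^2/20$. After $j$ blocks, any unit vector the learner can compute has overlap at most about $2^{j+1-i}$ with $v_i$. Information therefore advances by at most one direction per block.

\subsection{Anchored deploy}

Let $\widehat G_n(\theta)$ be the minimizer over $\Theta$ of the empirical risk on $n$ fresh samples from $\D(\theta)$. \emph{Anchored deploy} (Figure~\ref{fig:alg}) runs the epochs \eqref{eq:epoch} with $\widehat G_n$ in place of $G$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\begin{center}\underline{Anchored Deploy}\end{center}
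\textbf{Input:} an integer $n\ge1$. Set $P=\lceil16\kappa\rceil$ and $I=\lceil\log_4(2R/\delta)\rceil$.

\textbf{For each} epoch $i=1,\dots,I$:
\begin{itemize}
\item Let $y_0$ be the current model, and set $n_i=n+\lceil8P\nu^24^{i-I}/\delta^2\rceil$.
\item \textbf{For each} $j=1,\dots,P$, draw $n_i$ samples from $\D(y_{j-1})$ and deploy
\[
y_j=\frac2{j+2}\,y_0+\frac j{j+2}\cdot\frac{y_{j-1}+\widehat G_{n_i}(y_{j-1})}2 .
\]
\end{itemize}
\end{minipage}}
\caption{Anchored deploy. Increasing $n$ spends samples to save movement.}
\label{fig:alg}
\end{figure}

The empirical minimizer is biased, and a bias could accumulate over the $\Theta(\kappa)$ steps of an epoch. The next lemma shows that $\widehat G_n$ nevertheless obeys the inequality an unbiased estimate of $G$ would obey.

\begin{lemma}\label{lem:erm}
Under (A1)--(A3) and $\eps$-sensitivity, for all $\theta,\theta'\in\Theta$ and $n\ge1$,
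\[
\E\|\widehat G_n(\theta)-G(\theta')\|^2\le\rho^2\|\theta-\theta'\|^2+\nu^2/n .
\]
\end{lemma}

Together with the averaging in each step, this implies that noise adds only $\nu/\sqrt n$ per step to the expected length of the path, on average over an epoch. The details are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\rho<1$, $0<\delta\le R/2$ and $n\ge1$. On every instance, anchored deploy is $\delta$-accurate, deploys $O(K)$ models, draws $O(nK+\nu^2\kappa^2/\delta^2)$ samples, and has
\[
\E[\Mov]=O\Big(R\sqrt{\log(2\kappa)}+\frac{\nu K}{\sqrt n}\Big).
\]
\end{theorem}

These bounds do not depend on the dimension or on $L$, and they depend on $\beta$ only through $\rho$.

\subsection{Discussion}

The upper and lower bounds meet in all three resources at once.

\begin{corollary}\label{cor:region}
Let $\frac12\le\rho<1$ and $0<\delta\le R/100$. Consider the conditions
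\[
N\ge a\,\frac{\nu^2\kappa^2}{\delta^2},\qquad
\min\{N,T\}\ge aK,\qquad
M\ge aR\sqrt{\log(2\kappa)},\qquad
NM^2\ge a\,\nu^2K^3 .
\]
Every achievable budget satisfies them with $a=c$. Every budget that satisfies them with $a=C$ is achievable.
\end{corollary}

This is the limit to which the dimension-free comparison of samples and deployments in \cite{mpzh} can be improved. The number of deployments can be made optimal, up to a constant factor, at no cost in the other resources. The only tradeoff is the last inequality.

The two methods of \cite{mpzh} do not reach this limit. In round $k$, lazy deploy starts from $\varphi=\theta_k$, takes $n(k)$ steps $\varphi\leftarrow\varphi-\eta\nabla\ell(z;\varphi)$ with $z\sim\D(\theta_k)$, and deploys the result. Greedy deploy is the case $n(k)=1$.

\begin{proposition}\label{prop:greedy}
Let $0<\rho<1$ and $\delta\le R/2$. Fix any deterministic nonnegative step sizes, schedule $n(k)$ and number of rounds.
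\begin{itemize}
\item[(a)] There is a location instance in $\R^2$ on which greedy or lazy deploy, if $\delta$-accurate, has $\E[\Mov]\ge R\sqrt{\kappa/8}$. This holds for every $\sigma\ge0$.
\item[(b)] There is a location instance in $\R$ on which greedy deploy, if $\delta$-accurate, has $\E[\Mov]\ge\nu\kappa/3$.
\end{itemize}
\end{proposition}

Part (b) gives a reason to deploy lazily that does not rest on a fixed cost per deployment: the movement that noise causes in greedy deploy does not shrink as data accumulate. Part (a) shows that laziness alone is not enough.

The last inequality of Corollary~\ref{cor:region} follows from the first and third once $\delta\log^{3/2}(R/\delta)\lesssim R\sqrt{\log(2\kappa)/\kappa}$. For fixed $\rho$ and very small $\delta$, all three resources can thus be optimal together. At the threshold $\eps=\gamma/\beta$ the tradeoff persists as $\delta\to0$. Stable points need not be unique there, so we measure error by the retraining residual.

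\begin{corollary}\label{cor:threshold}
Let $\eps=\gamma/\beta$ and $0<\delta\le R/200$. Suppose an algorithm has budget $(N,T,M)$ and guarantees $\E\|\hat\theta-G(\hat\theta)\|^2\le\delta^2$ on all instances. Then
\[
M\ge cR\sqrt{\log(R/\delta)}\qquad\text{and}\qquad NM^2\ge c\,\nu^2(R/\delta)^3 .
\]
Conversely, the guarantee can be met with $M=O(R\sqrt{\log(R/\delta)})$ and $N=O(R/\delta+\nu^2R/\delta^3)$.
\end{corollary}

On location instances a rescaled sample is an unbiased evaluation of $G$. With unrestricted movement, $\widetilde O(R/\delta+\nu^2/\delta^2)$ such evaluations give expected residual $\delta$ (\cite{cl}; see \cite[Theorem 4.8]{shehu}). Our proof of the bound on $NM^2$ uses accuracy only with constant probability, so it applies to that criterion too. Hence, for fixed $R$ and $\nu>0$, every algorithm with this sample size must move $\widetilde\Omega(\delta^{-1/2})$.

All these statements are worst-case over the dimension. In low dimension, cutting planes need fewer deployments \cite{fp}, and we do not determine the tradeoff between samples and movement there.

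\appendix

\section{Technical lemmas}

\begin{lemma}[{Spherical caps \cite[Lemma 2.2]{ball}}]\label{lem:cap}
If $v$ is uniform on the unit sphere of a $d_0$-dimensional subspace and $\|u\|\le1$, then $\PP(\ip vu>t)\le e^{-d_0t^2/2}$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[Overlap and relative entropy]\label{lem:overlap}
Let $\PP$ and $\QQ$ be two laws of a pair $(v,Y)$. Suppose that under $\QQ$, given $Y$, the vector $v$ is uniform on the unit sphere of a $d_0$-dimensional subspace, which may depend on $Y$. If $u$ is a function of $Y$ with $\|u\|\le1$, then for all $t\ge0$,
\[
\E_\PP\big(\ip vu-t\big)_+^2\le\frac4{d_0}\Big(\KL(\PP\|\QQ)+e^{-d_0t^2/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $X=(\ip vu-t)_+$ and $\zeta=e^{-d_0t^2/2}$. Lemma~\ref{lem:cap} gives $\QQ(X>x)\le\zeta e^{-d_0x^2/2}$ for $x\ge0$. Therefore
\[
\E_\QQ\, e^{d_0X^2/4}=1+\int_0^\infty\frac{d_0x}2\,e^{d_0x^2/4}\,\QQ(X>x)\,dx\le1+\zeta .
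\]
Now apply the Donsker--Varadhan inequality $\E_\PP f\le\KL(\PP\|\QQ)+\log\E_\QQ e^f$ to $f=d_0X^2/4$.
\end{proof}

\section{Population-level results: proofs}\label{app:pop}

\subsection{Proof of Proposition~\ref{prop:poplower}}

\paragraph{The instances.}
Let $a=R/\sqrt d$, $\lambda_i=9^{-i}$ and $s\in\{\pm1\}^d$. Put $c_1(\theta)=a$. For $i\ge2$, let $c_i(\theta)$ be $2\min_{l<i}s_l\theta(l)-a$ clipped to $[0,a]$, where $\theta(l)$ is the $l$th coordinate of $\theta$. Define $g$ coordinatewise by
\[
g_i(\theta)=(1-\lambda_i)\,\theta(i)+\lambda_is_ic_i(\theta).
\]
The point $as$ is fixed by $g$ and has norm $R$.

To check \eqref{eq:bilip}, write $\Delta=\theta-\theta'$, let $\Delta c_i$ and $\Delta g$ be the corresponding differences, and put $Q=\sum_i\lambda_i\Delta(i)^2$. We have $(\Delta c_i)^2\le4\sum_{l<i}\Delta(l)^2$ and $\sum_{i>l}\lambda_i\le\lambda_l/8$, so $\sum_i\lambda_i(\Delta c_i)^2\le Q/2$. By convexity of the square and $\lambda_d\ge4/\kappa$,
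\[
\|\Delta g\|^2\le\|\Delta\|^2-Q+Q/2\le(1-2/\kappa)\|\Delta\|^2\le\rho^2\|\Delta\|^2 .
\]
Also $\|\Delta g-\Delta\|^2\le2\lambda_1(Q+Q/2)\le\|\Delta\|^2/27$, which gives $\|\Delta g\|\ge\|\Delta\|/2$.

\paragraph{The signs are revealed one at a time.}
Draw $s$ uniformly, and reveal $g(\theta)$ whenever $\theta$ is deployed. Say that $\theta$ \emph{opens gate $i$} if $s_l\theta(l)>a/2$ for all $l<i$. A model that opens a gate opens all earlier ones. If $\theta$ does not open gate $i$, then $c_l(\theta)=0$ for all $l\ge i$, so $g(\theta)$ is determined by $\theta$ and $s_1,\dots,s_{i-1}$.

Let $E_i$ be the event that some deployed model opens gate $i$, and let $\theta^{(i)}$ be the first such model. By induction over the run, the seed and $s_1,\dots,s_{i-1}$ determine whether $E_i$ occurs. They also determine $\theta^{(i)}$ if it does, and $\hat\theta$ if it does not. These objects are therefore independent of $s_i$.

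It follows that $\delta^2\ge\sum_i\E(\hat\theta(i)-as_i)^2\ge a^2\sum_i(1-\PP(E_i))$, so $\sum_i\PP(E_i)\ge3d/4$. It also follows that the event $F_i=E_i\cap\{s_i\theta^{(i)}(i)\le0\}$ has probability at least $\PP(E_i)/2$. On $F_i\cap E_{i+1}$ we have $\|\theta^{(i+1)}-\theta^{(i)}\|\ge a/2$. The models $\theta^{(i)}$ occur in order along the run, so
\[
\E[\Mov]\ge\frac a2\sum_{i=1}^{d-1}\Big(\frac{\PP(E_i)}2-\PP(E_i\setminus E_{i+1})\Big)\ge\frac a2\Big(\frac{3d}8-\frac32\Big).
\]
For $d\ge12$ this is at least $ad/8=R\sqrt d/8$, and some $s$ attains the average. For $d<12$, simply use $\E[\Mov]\ge R-\delta\ge R/2$. \qed

\subsection{Proof of Proposition~\ref{prop:popupper}}

Translate so that $x_0=0$. By Fact~\ref{fact}, the map $A(x)=(x+G(x))/2$ is $q$-Lipschitz with $q=(1+\rho)/2\le1$, and it fixes $\ps$.

(a) The distances $D_j=\|x_j-\ps\|$ satisfy $(j+2)D_j\le2r+jqD_{j-1}$. Induction gives $D_j\le r$. If $\rho<1$, it also gives $(j+2)D_j\le2r/(1-q)=4\kappa r$.

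(b) Put $\Delta_j=x_j-x_{j-1}$, $\alpha_j=(j+2)/j$, $\Phi_j=\alpha_j\|x_j\|^2$ and $\Phi_0=0$. Then $A(x_{j-1})=\alpha_jx_j$. For $j\ge2$, nonexpansiveness of $A$ and expansion of the square give
\[
\|\Delta_{j-1}\|^2\ge\|\alpha_jx_j-\alpha_{j-1}x_{j-1}\|^2
=\alpha_j\alpha_{j-1}\|\Delta_j\|^2-(\alpha_{j-1}-\alpha_j)(\Phi_j-\Phi_{j-1}).
\]
Since $\alpha_{j-1}-\alpha_j=2/(j(j-1))$, multiplying by $j(j-1)$ yields
\[
(j+1)(j+2)\|\Delta_j\|^2-(j-1)j\,\|\Delta_{j-1}\|^2\le2(\Phi_j-\Phi_{j-1}).
\]
This also holds for $j=1$, with $\Delta_0=0$, because both sides equal $6\|x_1\|^2$. Sum over $j\le P$. The coefficient of $\|\Delta_j\|^2$ in the sum is at least $2(j+1)$, so
\[
\sum_{j=1}^P(j+1)\|\Delta_j\|^2\le\Phi_P=\|A(x_{P-1})\|\,\|x_P\|\le4r^2 .
\]
The last step holds because $A(x_{P-1})$, $x_P$ and $0$ all lie within $r$ of $\ps$. The second claim follows from Cauchy--Schwarz and $\sum_{j=1}^P\frac1{j+1}\le\log(P+1)$. \qed

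\section{The lower bound: proofs}\label{app:lower}

Throughout this appendix, $\frac12\le\rho<1$ and $\delta\le R/100$. We first treat \emph{capped} algorithms. For every seed and every sequence of observations, such an algorithm draws at most $N_0$ samples, deploys at most $T_0$ models, and moves at most $M_0$. We assume $M_0\ge\delta$.

\subsection{The hard instances}

Set
\[
\omega=\frac{\rho}{4-3\rho},\qquad h=\left\lfloor\frac{\log(R/(8\delta))}{\log(1/\omega)}\right\rfloor .
\]
Then $\frac15\le\omega\le\rho$ and $1/\omega\le1+8/\kappa$, so $1/\kappa\le\log(1/\omega)\le8/\kappa$. Since $R/(8\delta)>5$, we have $h\ge1$. Using also $\log(R/(8\delta))\ge\frac12\log(R/\delta)$, we obtain
\begin{equation}\label{eq:h}
K/32\le h\le K,\qquad 8\delta\le R\omega^h\le40\delta\le0.4R .
\end{equation}
Define further
\[
\tau=\frac{\delta}{2h^{3/2}},\qquad t=\frac{\tau}{3M_0},\qquad d_0=\Big\lceil\frac{6h}{t^2}\Big\rceil,\qquad d=d_0+2h-1,\qquad\zeta=e^{-d_0t^2/2}.
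\]
These satisfy $t\le1/(6\sqrt h)$, $d_0\ge216h^4$, $d\le2d_0=O(K^4M_0^2/\delta^2)$ and $\zeta\le e^{-3h}\le16^{-h}$.

Let $V=(v_1,\dots,v_{2h})$ be a uniformly random orthonormal system in $\R^d$. Given the other vectors, each $v_i$ is uniform on the unit sphere of a $d_0$-dimensional subspace. With $\psi(x)=(x-\tau)_+$ and $a=R\sqrt{1-\omega^2}$, let
\begin{equation}\label{eq:chain}
g_V(\theta)=\frac{3\rho}4\,\theta+\Big(1-\frac{3\rho}4\Big)a\,v_1+\frac\rho4\sum_{i=1}^{2h-1}\psi(\ip{v_i}\theta)\,v_{i+1}.
\end{equation}
The sum is a $1$-Lipschitz function of $\theta$, so \eqref{eq:bilip} holds. The fixed point is $\ps=\sum_ib_iv_i$, where $b_1=a$ and $b_{i+1}=\omega\psi(b_i)\ge0$. By induction,
\[
a\omega^{i-1}-(i-1)\tau\le b_i\le a\omega^{i-1}.
\]
Thus $\|\ps\|\le R$, and $g_V$ defines a location instance. By \eqref{eq:h}, the second half of the chain has norm
\[
b:=\Big(\sum_{i>h}b_i^2\Big)^{1/2}\ge R\omega^h\sqrt{1-\omega^{2h}}-2h^{3/2}\tau\ge7\delta-\delta=6\delta .
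\]

Say that a run \emph{succeeds} if $\|\hat\theta-\ps\|\le2\delta$. Let $w$ be the projection of $(\hat\theta-\sum_{i\le h}b_iv_i)/b$ onto the unit ball. It is a function of $\hat\theta$ and $v_1,\dots,v_h$.

\begin{lemma}\label{lem:success}
If the run succeeds, then $\sum_{i>h}(\ip{v_i}w-t)_+^2\ge\frac14$.
\end{lemma}

\begin{proof}
The vector $y=\sum_{i>h}(b_i/b)v_i$ has norm one. Projection is nonexpansive, so $\|w-y\|\le2\delta/b\le\frac13$, and hence $\ip yw\ge\frac23$. Therefore
\[
\sum_{i>h}\frac{b_i}b\,(\ip{v_i}w-t)_+\ge\frac23-t\sqrt h\ge\frac12 .
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Information advances one direction per block}

Probabilities below are over $V$, the seed and the samples.

\begin{lemma}\label{lem:main}
Suppose $h\ge5$, $N_0\ge h$ and $N_0M_0^2\le10^{-4}\nu^2h^3$. Then a capped algorithm succeeds with probability at most $\frac13$.
\end{lemma}

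\begin{proof}
The hypotheses imply $\nu>0$. Put $J=\lfloor(h-3)/2\rfloor\ge h/6$, and
\[
B=2J+1\le h-2,\qquad n=\lceil N_0/J\rceil\le2N_0/J,\qquad m=M_0/J .
\]
Then
\begin{equation}\label{eq:block}
nm^2\le\frac{432\,N_0M_0^2}{h^3}\le\frac{\nu^2}{20},\qquad Bmt\le3M_0t=\tau .
\end{equation}

\emph{Step 1: blocks.}
Subdivide the moves along their line segments, so that the cumulative movement lands on each multiple of $m$ that it passes. This changes neither the movement nor the observations. Cut the run whenever the number of samples first reaches a positive multiple of $n$, and whenever the cumulative movement first reaches a positive multiple of $m$. There are at most $2J$ cuts. After adding empty blocks at the end, we have exactly $B$ blocks, each with at most $n$ samples and movement at most $m$. At the end of each block, draw extra samples at the current model until the block has exactly $n$. The algorithm ignores them.

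Let $u_s$ be the model at which sample $s\le Bn$ is drawn. Let $p_j$ be the model at the end of block $j$, so that $p_0=0$ and $p_B=\hat\theta$. Then $u_s$ is a function of the seed and the first $s-1$ samples, and $p_j$ is a function of the seed and the first $jn$ samples. For $s$ in block $j$,
\[
\|u_s-p_{j-1}\|\le m\qquad\text{and}\qquad\|p_j-p_{j-1}\|\le m .
\]

\emph{Step 2: information bounds overlap.}
Let $\PP$ be the joint law of $V$, the seed and the samples. For $2\le i\le2h$, let $\QQ_i$ be their law when the samples are generated from
\[
g_V^{(i)}(\theta)=g_V(\theta)-\frac\rho4\Big(\psi(\ip{v_{i-1}}\theta)\,v_i+\psi(\ip{v_i}\theta)\,v_{i+1}\Big),\qquad v_{2h+1}:=0 .
\]
This map does not involve $v_i$. Under $\QQ_i$, therefore, $v_i$ is still uniform on its sphere given the other vectors, the seed and the samples.

Let $\KL_{i,j}$ be the relative entropy of $\PP$ with respect to $\QQ_i$, both restricted to $V$, the seed and the first $jn$ samples. It is finite, since the noise is Gaussian and all deployed models are bounded. Define
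\[
q_{1,j}=1,\qquad q_{i,j}=\sqrt{\tfrac4{d_0}(\KL_{i,j}+\zeta)}\quad(i\ge2),\qquad S_{i,j}=\sum_{l=1}^jq_{i,l}.
\]
Suppose $\|u\|\le1$, and $u$ is a function of the seed, the first $jn$ samples and $(v_l)_{l\ne i}$. Then
\begin{equation}\label{eq:overlap}
\big\|(\ip{v_i}u-t)_+\big\|_{L^2(\PP)}\le q_{i,j}.
\end{equation}
This is Lemma~\ref{lem:overlap} for $i\ge2$, and it is trivial for $i=1$.

\emph{Step 3: overlap bounds the signal.}
For $s$ in block $j$, write $u_s=m(w_1+\dots+w_j)$, where $w_l=(p_l-p_{l-1})/m$ for $l<j$ and $w_j=(u_s-p_{j-1})/m$. Each $w_l$ lies in the unit ball and is a function of the seed and the first $ln$ samples. Since $jmt\le\tau$ by \eqref{eq:block},
\[
\psi(\ip{v_i}{u_s})\le m\sum_{l=1}^j(\ip{v_i}{w_l}-t)_+ .
\]
Minkowski's inequality and \eqref{eq:overlap} give
\begin{equation}\label{eq:signal}
\big\|\psi(\ip{v_i}{u_s})\big\|_{L^2(\PP)}\le mS_{i,j}\qquad(1\le i\le2h).
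\end{equation}

\emph{Step 4: the signal bounds new information.}
For $i\ge2$, the chain rule for relative entropy and \eqref{eq:signal} give
\[
\KL_{i,j}-\KL_{i,j-1}=\frac d{2\nu^2}\sum_{s\text{ in block }j}\E_\PP\big\|g_V(u_s)-g_V^{(i)}(u_s)\big\|^2
\le\frac{d\,nm^2}{32\nu^2}\big(S_{i-1,j}^2+S_{i,j}^2\big).
\]
Using $d\le2d_0$ and \eqref{eq:block}, we arrive at
\begin{equation}\label{eq:recursion}
q_{i,j}^2\le q_{i,j-1}^2+\tfrac1{80}\big(S_{i-1,j}^2+S_{i,j}^2\big).
\end{equation}

\emph{Step 5: solving the recursion.}
Let $Z_j=\max_{1\le i\le2h}2^{i-1}q_{i,j}$, which is finite and at least one. For $i\ge2$ we have $\KL_{i,0}=0$, so $q_{i,0}\le\sqrt\zeta\le2^{-2h}$. Hence $Z_0=1$. Multiplying \eqref{eq:recursion} by $4^{i-1}$ shows that
\[
(2^{i-1}q_{i,j})^2\le Z_{j-1}^2+\frac{4+1}{80}\Big(\sum_{l=1}^jZ_l\Big)^2 ,
\]
and this is trivially true for $i=1$ as well. Thus $Z_j\le Z_{j-1}+\frac14\sum_{l=1}^jZ_l$. If $Z_l\le2^l$ for all $l<j$, then $\frac34Z_j\le2^{j-1}+\frac14\,2^j$, that is, $Z_j\le2^j$. By induction,
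\[
q_{i,j}\le2^{\,j+1-i}\qquad\text{for all }i\le2h\text{ and }j\le B .
\]

Finally, for $i>h$ we may apply \eqref{eq:overlap} to $u=w$ with $j=B$. This gives
\[
\E\sum_{i>h}(\ip{v_i}w-t)_+^2\le\sum_{i>h}4^{B+1-i}\le\frac43\,4^{B-h}\le\frac1{12}.
\]
By Lemma~\ref{lem:success} and Markov's inequality, the run succeeds with probability at most $\frac13$.
\end{proof}

We also need the fact that one deployment reveals at most one direction. The argument is the standard one for randomly rotated chains \cite{ws}.

\begin{lemma}\label{lem:count}
If $\min\{N_0,T_0\}\le h$, a capped algorithm succeeds with probability at most $\frac3{16}$.
\end{lemma}

\begin{proof}
The algorithm draws samples during at most $h$ of its deployments. Consider a modified run with the same seed and noise, in which the $k$th such deployment is answered using only the terms $i<k$ of the sum in \eqref{eq:chain}. Let $u_k$ be the model of that deployment, or $0$ if there is none. In the modified run, $u_k$ depends on $V$ only through $v_1,\dots,v_{k-1}$, and $w$ only through $v_1,\dots,v_h$.

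We have $\|u_k\|\le M_0$ and $\tau\ge M_0t$. By Lemma~\ref{lem:cap}, each of the events
\[
\{\ip{v_i}{u_k}>\tau\}\quad(k\le h,\ i\ge k),\qquad\{\ip{v_i}w>t\}\quad(i>h)
\]
has probability at most $\zeta$. Their union has probability at most $3h^2\,16^{-h}\le\frac3{16}$. Outside the union, every omitted term vanishes, so the modified run is the true run. It then fails by Lemma~\ref{lem:success}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with two standard bounds in dimension one. The instance $g(\theta)=\rho\theta+R/\kappa$ has $\ps=R$, so $M\ge R-\delta\ge\delta$.

Next, assume $\nu>0$ and consider $g_\pm(\theta)=\rho\theta\pm2\delta/\kappa$, whose stable points are $\pm2\delta$. After rescaling and subtracting the known term $\rho\theta$, the samples are i.i.d.\ $\mathcal N(\pm2\delta/\kappa,\nu^2)$. The event $\{\hat\theta>0\}$ has probability at least $\frac34$ under $g_+$ and at most $\frac14$ under $g_-$. Wald's identity and data processing give $N\cdot8\delta^2/(\kappa\nu)^2\ge\frac12\log3$. Hence
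\begin{equation}\label{eq:stat}
N\ge\frac{\nu^2\kappa^2}{16\delta^2},
\end{equation}
which is also true when $\nu=0$.

Now put $(N_0,T_0,M_0)=(12N,12T,12M)$, and stop the algorithm just before any action that would exceed one of these caps. For each $V$, Markov's inequality shows that this alters the run with probability at most $\frac3{12}$, and that the original run fails with probability at most $\frac14$. The capped algorithm therefore succeeds with probability at least $\frac12$.

Lemma~\ref{lem:count} and \eqref{eq:h} give $12\min\{N,T\}>h\ge K/32$. In particular $N_0\ge h$. If $h\ge5$, Lemma~\ref{lem:main} gives
\[
12^3NM^2>10^{-4}\nu^2(K/32)^3 .
\]
If $h<5$, then $K\le128$, and \eqref{eq:stat} with $M\ge\delta$ gives $NM^2\ge\nu^2/16\ge c\,\nu^2K^3$. \qed

\section{Anchored deploy: proofs}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:erm}}

Write $F_\theta(\varphi)=\E_{z\sim\D(\theta)}\ell(z;\varphi)$, and let $\widehat F$ be its empirical version. Put $x=G(\theta)$, $x'=G(\theta')$, $\hat x=\widehat G_n(\theta)$ and $\xi=\nabla\widehat F(x)-\nabla F_\theta(x)$. Assumption (A3), applied at the point $G(\theta)$, gives $\E\|\xi\|^2\le\sigma^2/n$.

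Optimality of $x$ gives $\ip{\nabla F_\theta(x)}{\hat x-x}\ge0$. By strong convexity,
\[
\widehat F(\hat x)\ge\widehat F(x)+\ip\xi{\hat x-x}+\frac\gamma2\|\hat x-x\|^2\ge\widehat F(x)-\frac{\|\xi\|^2}{2\gamma}.
\]
Optimality of $\hat x$ gives $\frac\gamma2\|\hat x-x'\|^2\le\widehat F(x')-\widehat F(\hat x)$. The points $x$ and $x'$ are not random, so
\begin{equation}\label{eq:erm}
\frac\gamma2\,\E\|\hat x-x'\|^2\le F_\theta(x')-F_\theta(x)+\frac{\sigma^2}{2\gamma n}.
\end{equation}
Integrating (A1) along the segment from $x$ to $x'$ shows that $z\mapsto\ell(z;x')-\ell(z;x)$ is $\beta\|x'-x\|$-Lipschitz, as in \cite[Lemma 2.2]{dx}. By $\eps$-sensitivity, and then by optimality of $x'$ for $F_{\theta'}$,
\begin{align*}
F_\theta(x')-F_\theta(x)&\le F_{\theta'}(x')-F_{\theta'}(x)+\eps\beta\|\theta-\theta'\|\,\|x'-x\|\\
&\le-\frac\gamma2\|x'-x\|^2+\eps\beta\|\theta-\theta'\|\,\|x'-x\|
\ \le\ \frac{\eps^2\beta^2}{2\gamma}\|\theta-\theta'\|^2 .
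\end{align*}
Substitute this into \eqref{eq:erm} and divide by $\gamma/2$. \qed

\subsection{One epoch}

\begin{lemma}\label{lem:epoch}
Let $\rho\le1$. Let $y_0,\dots,y_P$ be an epoch of anchored deploy of any length $P$, with batch size $n'$ and a fixed starting point $y_0$. Let $x_0=y_0,x_1,\dots,x_P$ be given by \eqref{eq:epoch}, and put $e_j=y_j-x_j$ and $s=\nu^2/n'$. Then
\[
\E\|e_P\|^2\le Ps/2\qquad\text{and}\qquad\E\sum_{j=1}^P\|e_j-e_{j-1}\|\le P\sqrt s .
\]
\end{lemma}

\begin{proof}
All iterates are convex combinations of points of $\Theta$. Define
\[
h_j=\widehat G_{n'}(y_{j-1})-G(x_{j-1}),\qquad m_j=\tfrac12(h_j+e_{j-1}),\qquad f_j=\tfrac12(h_j-e_{j-1}).
\]
Lemma~\ref{lem:erm}, applied conditionally on $y_{j-1}$, gives $\E\|h_j\|^2\le\E\|e_{j-1}\|^2+s$. By the parallelogram law,
\[
\E\|m_j\|^2+\E\|f_j\|^2\le\E\|e_{j-1}\|^2+s/2 .
\]
Since $e_j=\frac j{j+2}m_j$, we have $\|e_j\|^2+\|e_j-m_j\|^2\le\|m_j\|^2$. Summing over $j$ and using $e_0=0$,
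\begin{equation}\label{eq:track}
\E\|e_P\|^2+\sum_{j=1}^P\big(\E\|e_j-m_j\|^2+\E\|f_j\|^2\big)\le Ps/2 .
\end{equation}
This contains the first claim. Because $e_j-e_{j-1}=(e_j-m_j)+f_j$, it also gives $\sum_j\E\|e_j-e_{j-1}\|^2\le Ps$. The second claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $r_i$ be the root mean square distance to $\ps$ after epoch $i$, so $r_0\le R$. Apply Proposition~\ref{prop:popupper}(a) and Lemma~\ref{lem:epoch} conditionally on the start of the epoch. Minkowski's inequality and the choice of $n_i$ give
\[
r_i\le\frac{r_{i-1}}4+\nu\sqrt{\frac P{2n_i}}\le\frac{r_{i-1}}4+\frac\delta4\,2^{I-i}.
\]
By induction, $r_i\le4^{-i}R+\frac\delta2\,2^{I-i}$. In particular $r_I\le\delta$. Since $2^I\le2\sqrt{2R/\delta}$ and $\delta\le R/2$, we also have
\[
\sum_{i=0}^{I-1}r_i\le\frac43R+2^I\delta\le\frac{10}3R .
\]
Within an epoch, $\|y_j-y_{j-1}\|\le\|x_j-x_{j-1}\|+\|e_j-e_{j-1}\|$. Proposition~\ref{prop:popupper}(b) and Lemma~\ref{lem:epoch} therefore give
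\[
\E[\Mov]\le\sum_{i=1}^I\Big(2r_{i-1}\sqrt{\log(P+1)}+\frac{P\nu}{\sqrt{n_i}}\Big)\le7R\sqrt{\log(18\kappa)}+\frac{IP\nu}{\sqrt n}.
\]
The algorithm deploys $IP+1$ models and draws $P\sum_in_i\le2nIP+11P^2\nu^2/\delta^2$ samples. Finally, $P\le17\kappa$ and $I\le3\log(R/\delta)$, so $IP\le51K$. \qed

\section{Discussion: proofs}

\subsection{Proof of Corollary~\ref{cor:region}}

Theorem~\ref{thm:lower} shows that the first, second and fourth conditions are necessary. For the third, apply Proposition~\ref{prop:poplower} with $d=\lfloor\log_9(\kappa/4)\rfloor$ if $\kappa\ge36$, and use $M\ge R-\delta$ otherwise.

For sufficiency, let $C_1\ge1$ bound the constants in Theorem~\ref{thm:upper}, and take $n=\lfloor N/(2C_1K)\rfloor$. If $C\ge2C_1$, then $n\ge1$, and the sample and deployment budgets are met. Moreover $n\ge N/(4C_1K)$, so
\[
\E[\Mov]\le C_1R\sqrt{\log(2\kappa)}+2C_1^{3/2}\,\frac{\nu K^{3/2}}{\sqrt N}.
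\]
By the last two conditions, this is at most $M$ when $C$ is large enough. \qed

\subsection{Proof of Proposition~\ref{prop:greedy}}

(a) Identify $\R^2$ with $\mathbb C$. Let $b=\sqrt{1-\rho^2}\le\sqrt{2/\kappa}$ and $\lambda=b^2+\mathrm ib\rho$. Then $|\lambda|=b$ and $|1-\lambda|=\rho$, so $g(\theta)=\theta-\lambda(\theta-R)$ defines a location instance with $\ps=R$.

In expectation, a gradient step in round $k$ multiplies $\varphi-g(\theta_k)$ by the real number $1-\eta\gamma$. Since $g$ is affine, $u_k=\E\theta_k-R$ satisfies $u_{k+1}=(1-s_k\lambda)u_k$ for some real $s_k$. Using $|1-s_k\lambda|\ge1-s_kb^2$, we get
\[
|u_k|-|u_{k+1}|\le s_kb^2|u_k|\le b\,|u_{k+1}-u_k|\le b\,\E|\theta_{k+1}-\theta_k| .
\]
Summing over $k$ gives $R/2\le R-\delta\le b\,\E[\Mov]$.

(b) Take $g(\theta)=\rho\theta+R/\kappa$. Then $R-\E\hat\theta=R\prod_k(1-\eta_k\gamma/\kappa)$. If $\sum_k\eta_k\gamma/\kappa<\frac12$, this exceeds $R/2$, so accuracy forces $\sum_k\eta_k\gamma\ge\kappa/2$. Given $\theta_k$, the next step is Gaussian with standard deviation $\eta_k\gamma\nu$, and its expected length is at least $\sqrt{2/\pi}\,\eta_k\gamma\nu$. Summing gives $\E[\Mov]\ge\nu\kappa/\sqrt{2\pi}\ge\nu\kappa/3$. \qed

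\subsection{Proof of Corollary~\ref{cor:threshold}}

For the lower bounds, let $\kappa'=R/(100\delta)\ge2$ and $\rho'=1-1/\kappa'$. An instance with sensitivity $\rho'\gamma/\beta$ is also $\gamma/\beta$-sensitive, and on it $\|\theta-\ps\|\le\kappa'\|\theta-G(\theta)\|$ for every $\theta$. The algorithm is therefore $(R/100)$-accurate on all such instances. Now apply Corollary~\ref{cor:region} with $\kappa'$ in place of $\kappa$ and with $K=\kappa'\log100$.

For the upper bound, let $P=2\lceil24R/\delta\rceil$ and $n'=1+\lceil36\nu^2/\delta^2\rceil$. Draw $j$ uniformly from $\{P/2+1,\dots,P\}$. Run one epoch from $\theta_1$ with batch size $n'$, and stop at $y_{j-1}$. Translate so that $\theta_1=0$. In the notation of Lemma~\ref{lem:epoch} and its proof,
\[
G(y_{j-1})-y_{j-1}=\big(G(y_{j-1})-\widehat G_{n'}(y_{j-1})\big)+2f_j+2(x_j-x_{j-1})+\frac4j\,x_j .
\]
We bound the root mean square of each term, over $j$ and the samples. The first is at most $\sqrt s$ by Lemma~\ref{lem:erm}, and the second is at most $2\sqrt s$ by \eqref{eq:track}. The third is at most $8R/P$ by Proposition~\ref{prop:popupper}(b). The fourth is at most $16R/P$, because $\|x_j\|\le2R$. The total is at most $3\sqrt s+24R/P\le\delta$.

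The number of samples is at most $Pn'=O(R/\delta+\nu^2R/\delta^3)$. The expected movement is at most $2R\sqrt{\log(P+1)}+P\sqrt s=O(R\sqrt{\log(R/\delta)})$. \qed

\end{document}
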